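# Sharp Bounds on the Mass of an Atom Hidden from Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laketa and Nagy showed that each atom of a finite measure in $\mathbb R^d$ produces a jump of its halfspace depth. A jump, however, need not come from an atom. We determine how heavy an atom can be without being revealed by the depth. For $d\ge2$, two probability measures with the same depth function give any point masses that differ by at most $(d-1)/(2d)$, and by less than $(d-1)/(3d-1)$ if the point is not a halfspace median. Both constants are optimal, even for compactly supported measures one of which is atomless. We also study the total mass that can be hidden. If a probability measure shares its depth with an atomless probability measure, then in the plane its atoms carry at most one half of the mass, whereas for $d\ge200$ they can carry more than $1-3/\sqrt d$.

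## 1. The Problem of Hidden Atoms

Given a finite Borel measure $\mu$ on $\mathbb R^d$, the *halfspace depth* of a point $x$, introduced by Tukey [10], is
$$D(x;\mu)=\inf\{\mu(H): H \text{ a closed halfspace},\ x\in H\}.$$
Its maximizers are the *halfspace medians* of $\mu$. A basic question is how much of $\mu$ can be read off from the function $D(\cdot;\mu)$. Finitely supported measures can be reconstructed from it [9, 1, 2], and so can measures that possess all Dupin floating bodies [7]. In general, as Nagy [6] discovered, different measures can have the same depth when $d\ge2$.

Laketa and Nagy [4] asked whether at least the atoms of an arbitrary measure can be found. They proved that an atom of mass $m$ is an extreme point of the upper level sets of the depth over a range of levels of length $m$. This bounds the mass of an atom from above, but does not show that an atom is present. They also pointed out, using an example from [5], that a measure with an atom may share its depth with an atomless one. In that example the atom is the unique median, the supports are unbounded, and the two measures have different total masses.

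We determine how far these results can be improved. First, we complement the upper bound of [4] with a lower bound valid for every finite measure. It limits the mass that can be hidden at a median, and gives a smaller limit at any other point. Second, we show that both limits are sharp for compactly supported probability measures, so none of the three special features of the earlier example is needed to hide an atom. Third, we compare probability measures with atomless ones of the same depth. In the plane, the atoms then carry at most half of the mass. In high dimensions, with unbounded supports allowed, they can carry almost all of it.

Section 2 collects the tools and Section 3 states the results. The extremal measures are described in Section 4. The proofs of the theorems are in the appendices.

## 2. Preliminaries: Truncated Flags and Jumps of the Depth

**Notations.** Throughout, $d\ge2$ and all measures are finite and Borel. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for their sum, and $\delta_x$ for the Dirac measure at $x$. Open and closed segments are denoted by $(y,z)$ and $[y,z]$. Every closed halfspace that misses the origin has the form
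$$H_u=\{y:\langle u,y\rangle\ge1\}.$$
We call it a *coordinate halfspace* if $u$ is a multiple of some $e_i$. The *central regions* $D_\beta(\mu)=\{x: D(x;\mu)\ge\beta\}$ are convex. We omit $\mu$ from the notation when it is clear from the context.

### 2.1. Flag halfspaces and their truncations

Fix a point $x$ and a finite, possibly empty, list of vectors $u_1,\dots,u_j$. To a point $y$ attach the sequence $\langle u_1,y-x\rangle,\dots,\langle u_j,y-x\rangle$. Let $A$ be the affine subspace on which all these numbers vanish. Let $G$ be the set of $y\notin A$ for which the first non-zero term is positive.

We call $G$ a *truncated flag* at $x$ with *edge* $A$. The reflection $G^-=2x-G$ is again a truncated flag, and $G,A,G^-$ partition $\mathbb R^d$. The sets $G\cup\{x\}$ with $A=\{x\}$ are exactly the *flag halfspaces* at $x$ of Pokorný, Laketa and Nagy.

**Lemma 1** ([8, Theorem 1]). *For every measure $\mu$ and every point $x$, the depth $D(x;\mu)$ is the minimum of $\mu(F)$ over all flag halfspaces $F$ at $x$.*

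For every truncated flag $G$ at $x$ with edge $A$, it follows that
$$D(z;\mu)\le\mu(G)\quad\text{for all } z\in G, \tag{1}$$
$$2\big(D(x;\mu)-\mu(\{x\})\big)\le 2\mu(G)+\mu(A\setminus\{x\}). \tag{2}$$
For (1), append $e_1,\dots,e_d$ to the list. The flag halfspace at $z$ given by the longer list is contained in $G$. For (2), append either $e_1,\dots,e_d$ or their negatives. The two resulting flag halfspaces at $x$ both contain $G\cup\{x\}$, both miss $G^-$, and they split $A\setminus\{x\}$ between them.

### 2.2. Jumps of the depth

Define
$$E(x;\mu)=\sup\big\{\min\{D(y;\mu),D(z;\mu)\}: y\ne z,\ x\in(y,z)\big\}.$$
This quantity depends only on the depth function, and $E\le D$ by convexity of the central regions. The point $x$ is an extreme point of $D_\beta(\mu)$ if $E(x)<\beta\le D(x)$, and is not one if $\beta<E(x)$. We call $D(x)-E(x)$ the *jump* at $x$.

By [4, Theorem 3(ii)], an atom $x$ is an extreme point of $D_\beta(\mu)$ whenever $D(x)-\mu(\{x\})<\beta\le D(x)$. In our notation,
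$$\mu(\{x\})\le D(x;\mu)-E(x;\mu). \tag{3}$$
This inequality can be strict.

**Example 1** ([5, Section 2.2], [4, Example 2]). Let $\nu$ be the average of the standard Cauchy distributions on the $d$ coordinate axes. Let $\mu$ be $\frac{d-1}{2d}\delta_0$ plus $\frac1d$ times the product of $d$ standard Cauchy distributions. Both measures have depth $1/2$ at the origin, and depth $\frac1d\big(\frac12-\frac1\pi\arctan\|x\|_\infty\big)$ at $x\neq0$. Thus $E(0)=1/(2d)$, and the atomless measure $\nu$ has a positive jump.

Our lower bound rests on the next lemma, proved in Appendix A. It is related to the touching halfspaces of [3, Lemma 4], and its proof adapts the limiting argument behind Lemma 1. The new point is that the edge can be made to avoid any prescribed direction.

**Lemma 2.** *For every measure $\mu$ and all points $y\ne x$, there is a truncated flag $G$ at $x$ with $\mu(G)\le E(x;\mu)$ whose edge does not contain $y$.*

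## 3. Main Results

Part (i) of the first theorem is a converse to (3): if $D(x)$ exceeds $d$ times $E(x)$, then $x$ is an atom. Parts (ii) and (iii) turn this into bounds that do not involve the depth.

**Theorem 3.**

*(i) Every finite Borel measure $\mu$ on $\mathbb R^d$ satisfies, at every point $x$,*
$$D(x;\mu)-d\,E(x;\mu)\le\mu(\{x\})\le D(x;\mu)-E(x;\mu).$$

*(ii) Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with the same depth function, and let $p=\mu(\{x\})>q=\nu(\{x\})$. Then*
$$p-q\le\frac{d-1}{2d}\,(1-q). \tag{4}$$

*(iii) If, in addition, $x$ is not a halfspace median, then*
$$p-q<\frac{d-1}{3d-1}\,(1-2q). \tag{5}$$
*If $x$ is one of several medians, then (5) holds with $\le$ in place of $<$.*

For instance, if a planar probability measure has an atom of mass above $1/4$, then every probability measure with the same depth has an atom at that point. Outside the median set, mass $1/5$ suffices.

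The next theorem shows that these bounds cannot be improved, even for compactly supported measures. In particular, (5) describes exactly which pairs of unequal masses can occur outside the median set.

**Theorem 4.** *Let $d\ge2$ and $0\le q<p$.*

*(i) If (4) holds strictly, there are compactly supported probability measures $\mu,\nu$ on $\mathbb R^d$ with the same depth function, with $\mu(\{0\})=p$ and $\nu(\{0\})=q$, and with no atoms outside the origin.*

*(ii) If (5) holds, there are such measures for which the origin is not a halfspace median.*

*(iii) The factor $d$ in Theorem 3(i) cannot be decreased, even for compactly supported probability measures and points outside the median set.*

Since $q$ may be close to $1$ in part (i), even the mass of a very heavy atom need not be determined by the depth.

We next consider all atoms at once.

**Theorem 5.**

*(i) Every atomless probability measure $\nu$ on $\mathbb R^2$ satisfies*
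$$\sum_{x\in\mathbb R^2}\big(D(x;\nu)-E(x;\nu)\big)\le\frac12. \tag{6}$$
*Consequently, the atoms of any measure with the same depth function as $\nu$ have total mass at most $1/2$.*

*(ii) Let $k\ge2$ be an integer, $d\ge13k+11$, and*
$$0<m<\frac1{k+1}\Big(1-\frac{2k}{d+1}\Big).$$
*There are probability measures $\mu,\nu$ on $\mathbb R^d$, with unbounded supports and the same depth function, such that $\nu$ is atomless and $\mu$ has exactly $k$ atoms, each of mass $m$.*

By part (i), a purely atomic planar probability measure never has the depth of an atomless probability measure. For $d\ge200$, the choice $k=\lfloor\sqrt d\rfloor$ in part (ii) allows a total atomic mass above $1-3/\sqrt d$. For $k=2$, the limit $1/3$ of the admissible masses as $d\to\infty$ is optimal by Theorem 3(iii).

## 4. Examples

We build our measures from rays. Call a function $f:\mathbb R\to[0,1]$ a *profile* if it is continuous and non-decreasing, vanishes on $(-\infty,0]$, and equals $1$ for large arguments. For $v\ne0$, let $\rho(v,f)$ be the image of the Stieltjes measure $df$ under $s\mapsto v/s$. This is an atomless probability measure on the open ray spanned by $v$, and
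$$\rho(v,f)(H_u)=f(\langle u,v\rangle). \tag{7}$$
Its support is bounded if $f$ vanishes near $0$.

Put $\chi(s)=\min\{1,\max\{0,s\}\}$. For a parameter $L>0$, define the profile $\varphi$ by $\varphi(s)=\chi(L^{-1}\log s)$ for $s>0$. Then
$$|\varphi(s)-\varphi(s')|\le\frac{|s-s'|}L,\qquad \varphi(cs)\le\varphi(s)+\frac{\log c}L\quad (c\ge1). \tag{8}$$

As in the examples of Nagy [5, 6], we make two depths equal by arranging that only a small family of halfspaces matters. The slowly varying profile $\varphi$ achieves this approximately. Adding a common measure of small mass then makes it exact.

**Example 1 (continued).** At the origin, $D-dE=0=\nu(\{0\})$ and $D-E=\mu(\{0\})$. So both bounds of Theorem 3(i) are attained. However, $\mu$ has total mass $(d+1)/(2d)<1$, so this example does not show that (4) is sharp for probability measures.

**Example 2 (one heavy atom).** Let
$$\nu_0=\sum_{i=1}^d\big(\rho(e_i,\varphi)+\rho(-e_i,\varphi)\big),\qquad \mu_0=(d-1)\delta_0+\rho(\mathbf 1,\varphi)+\sum_{i=1}^d\rho(-e_i,\varphi).$$
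The single diagonal ray of $\mu_0$ gives each coordinate halfspace the same mass as the $d$ positive rays of $\nu_0$ together. This frees mass $d-1$ out of $2d$ for the atom.

Appendix B shows that a small common correction makes the two depths equal. It also shows that further common mass close to $d-1$, placed on a short segment, moves the median away from the origin. The total mass is then close to $3d-1$. A projective map finally makes the supports compact.

**Example 3 (many heavy atoms).** Let $k,d$ be as in Theorem 5(ii), and identify $\mathbb R^d$ with $V=\{y\in\mathbb R^{d+1}:\langle\mathbf 1,y\rangle=0\}$. Split the indices into $I=\{1,\dots,k\}$ and $Y=\{k+1,\dots,d+1\}$, so that $N=|Y|\ge12(k+1)$. For a small $\eta>0$, put $z_j=\eta(e_j-e_1)$ for $j\in I$. In particular $z_1=0$.

Choose distinct indices $a_0,a_0',\dots,a_k,a_k'\in Y$ uniformly at random. Independently, let $\log R$ be uniform on $[-L,0]$, so that $\mathbb P(Rs\ge1)=\varphi(s)$. Set
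$$\xi_i=\eta(e_{a_i}-e_1)+R(e_{a_i}-e_{a_i'}),\qquad \zeta=\xi_0-\xi_1-\dots-\xi_k,$$
and define
$$\nu_0=\operatorname{law}(\xi_0)+\sum_{j=1}^k\operatorname{law}(2z_j-\xi_j),\qquad \mu_0=\operatorname{law}(\zeta)+\sum_{j=1}^k\delta_{z_j}.$$
Both measures have total mass $k+1$. A closed halfspace containing $z_j$ contains $\xi_0$ or $2z_j-\xi_0$. Since the $\xi_i$ are identically distributed, its $\nu_0$-mass is at least $1$. Thus the single component $\operatorname{law}(\xi_0)$ helps to imitate all $k$ atoms. The correction that makes the depths equal is given in Appendix C.

**Example 4 (equality in (6)).** Let $\nu$ be the uniform probability measure on the eight segments $\{\pm1\}\times(\pm[10,11])$ and $(\pm[10,11])\times\{\pm1\}$. A point outside the square $[-1,1]^2$ lies in an open halfplane of mass $1/4$. Hence $E\le1/4$ at each vertex of the square.

Consider a closed halfplane with inner normal $u$ whose boundary passes through $(1,1)$. By symmetry, assume $|u_1|\ge|u_2|$. The halfplane contains a segment on each of the lines $y_1=1$ and $y_2=1$. It also contains one on the line $y_2=-1$, because $9|u_1|>2|u_2|$. So $D\ge3/8$ at each of the four vertices, and (6) is an equality.

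## 5. Conclusion

The halfspace depth confines the mass of each point to an explicit interval. For probability measures, this yields the optimal thresholds $(d-1)/(2d)$ and $(d-1)/(3d-1)$ for detecting an atom, at an arbitrary point and outside the median set respectively. Assuming compact support does not lower them.

Two questions remain open here. We have not decided whether equality can occur in (4). We also do not know the supremum of the total atomic mass of a planar probability measure that shares its depth with an atomless probability measure. Theorems 4 and 5 place it in $[1/4,1/2]$, and Example 4 shows only that the bound on the sum of the jumps is sharp.

## Appendix A. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Assume $x=0$. For each $t>0$, one of the points $\pm ty$ has depth at most $E(0)$. After replacing $y$ by $-y$ if necessary, we obtain $t_n\downarrow0$ and halfspaces
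$$H^n=\{z:\langle u_n,z\rangle\ge t_n\langle u_n,y\rangle\},\qquad \mu(H^n)\le E(0)+1/n.$$
If infinitely many of them contain the origin, then $D(0)\le E(0)$. In that case, take a flag halfspace of mass $D(0)$ and remove the origin from it. Otherwise we may assume that $\langle u_n,y\rangle=1$ for all $n$.

We claim that for any sequence with $\langle u_n,y\rangle=1$, there are a truncated flag $G\ni y$ at $0$ and a subsequence along which
$$\liminf_n\,\langle u_n,z\rangle>0\quad\text{for every } z\in G.$$
We use induction on the dimension. If a subsequence of $u_n$ converges to some $u$, take $G=\{z:\langle u,z\rangle>0\}$. This always happens in dimension one.

Otherwise, pass to a subsequence with $\|u_n\|_2\to\infty$ and $u_n/\|u_n\|_2\to w$. Then $y\in w^\perp$, and $\langle u_n,z\rangle\to\infty$ whenever $\langle w,z\rangle>0$. Apply the induction hypothesis in $w^\perp$ to the projections of the $u_n$, and put $w$ at the front of the resulting list. This proves the claim.

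Since $t_n\to0$, each point of $G$ lies in all but finitely many $H^n$ of the subsequence. Fatou's lemma gives $\mu(G)\le E(0)$. ∎

**Proof of Theorem 3.** The upper bound in (i) is (3). For the lower bound, apply Lemma 2 repeatedly, each time with a point $y\ne x$ that lies in all edges obtained so far. Every step lowers the dimension of the intersection of the edges. We obtain truncated flags $G_1,\dots,G_j$ with $j\le d$, each of mass at most $E(x)$, whose edges meet only in $x$.

Concatenating their lists gives a flag halfspace contained in $\{x\}\cup G_1\cup\dots\cup G_j$. Lemma 1 now yields $D(x)\le\mu(\{x\})+dE(x)$.

For (ii), write $E=E(x)$, $\gamma=D(x)-q$ and $m=\gamma-E$. The upper bound in (i), applied to $\mu$, gives $p-q\le m$. The lower bound, applied to $\nu$, gives $\gamma\le dE$. Hence
$$m\le\frac{d-1}{d}\,\gamma,\qquad m\le(d-1)E. \tag{9}$$
Inequality (2) for $\nu$ and the empty list reads $2\gamma\le1-q$. This proves (4).

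For (iii), let $z\ne x$ satisfy $D(z)\ge D(x)$. Lemma 2 provides a truncated flag $G$ at $x$ with $\nu(G)\le E$ whose edge $A$ misses $z$. Since $E\le D(x)-p<D(z)$, inequality (1) shows that $z\notin G$. So $z\in G^-$, and (1) gives $\nu(G^-)\ge D(z)$. By (2) and (9),
$$\begin{aligned}
1&=\nu(G^-)+q+\nu(G)+\nu(A\setminus\{x\})\\
&\ge D(z)+q+2\gamma-E\\
&=D(z)-D(x)+2q+3m+2E\\
&\ge D(z)-D(x)+2q+\frac{3d-1}{d-1}\,(p-q).
\end{aligned}$$
This gives the non-strict form of (5). If $x$ is not a median, we can choose $D(z)>D(x)$, and the inequality is strict. ∎

## Appendix B. Proof of Theorem 4

Fix $\varepsilon>0$ and put
$$L=2d/\varepsilon,\quad M=(2d+1)e^L,\quad K=2M+2,\quad C=4dK,\quad \psi(s)=\chi\Big(\frac{s-1}M\Big).$$
Let $v_i^\pm=\pm e_i-K\sum_{j\ne i}e_j$. Writing profiles as expressions in $s$, define
$$\kappa=(2d+1)\sum_{i}\Big(\rho\big(e_i,\chi(Cs)\big)+\rho\big(-e_i,\chi(2Cs-1)\big)\Big)+\sum_{i,\pm}\Big(\rho(v_i^\pm,\psi)+\rho\big(-v_i^\pm,\chi(4s-1)\big)\Big).$$
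This measure gives equal mass to opposite rays. Its total mass $2d(2d+3)$ does not depend on $\varepsilon$. With $\mu_0,\nu_0$ from Example 2 and $t\in[0,1]$, set
$$\sigma_t=t\mu_0+(1-t)\nu_0+\varepsilon\kappa,\qquad \alpha=d+\varepsilon d(2d+3),\qquad \beta=1+\varepsilon(4d+1).$$
Then $\sigma_t(\mathbb R^d)=2\alpha$ and $\alpha>\beta$.

**Step 1: the correction favors coordinate halfspaces.** For a vector $u$, write $n=\|u\|_1$ and $r=n-\|u\|_\infty$. Thus $r=0$ exactly for coordinate halfspaces. We show that for $n\ge1$,
$$\kappa(H_u)\ge4d+\psi(n)+\min\{1,r\}\,\mathbb I[n\le M],\quad\text{with equality if } r=0. \tag{10}$$
All contributions are computed from (7). If two coordinates of $u$ have modulus at least $1/C$, their axes contribute $4d+2$, which suffices.

Otherwise let $u_i$ be the coordinate of largest modulus. Then $r<1/(4K)$ and $|u_i|\ge3/4$. Write $r=r_++r_-$, where $r_+$ and $r_-$ are the sums of the positive and negative parts of the other coordinates. Let $v$ be the vector $v_i^\pm$ whose $i$-th coordinate has the sign of $u_i$, and let $v'$ be the other one. The contributions are as follows.

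- The $i$-th axis gives $2d+1$. The other axes give at least $(2d+1)Cr_+\ge4r_+$.
- For $j\ne i$, we have $|\langle u,v_j^\pm\rangle|\ge K(|u_i|-r)\ge M+1$. So each of these $2d-2$ pairs of opposite rays gives exactly $1$.
- Since $\langle u,-v'\rangle\ge|u_i|-Kr\ge1/2$, the pair $\pm v'$ gives exactly $1$.
- We have $\langle u,v\rangle=n+(K-1)r_--(K+1)r_+\ge n+Mr_--3Mr_+$. So the ray $v$ gives at least $\psi(n+Mr_-)-3r_+$.

The sum is at least $4d+\psi(n+Mr_-)+r_+$. If $n\le M$, then $\psi(n+Mr_-)=\psi(n)+r_-$, because $Mr_-<1$. If $r=0$, each listed contribution is exact and the ray $-v$ gives nothing. This proves (10).

**Step 2: halfspaces that miss the origin.** By (7), $\nu_0(H_u)\ge\varphi(\|u\|_\infty)$ and $\mu_0(H_u)\ge\varphi(h)$, where
$$h=\max\{\langle\mathbf 1,u\rangle,-u_1,\dots,-u_d\}\ge0.$$
Both $\|u\|_\infty$ and $h$ are at least $\max\{n-2r,\ n/(2d+1)\}$. For $h$, the first bound follows by considering the sign of the coordinate of largest modulus. The second follows from $n=\langle\mathbf 1,u\rangle+2\sum_i\max\{0,-u_i\}\le(2d+1)h$.

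By (8), both masses are therefore at least
$$\varphi(n)-L^{-1}\min\{2r,\log(2d+1)\}\ge\varphi(n)-\varepsilon\min\{1,r\}.$$
They are at least $1=\varphi(n)$ if $n\ge M$, and they equal $\varphi(n)$ if $r=0$. Together with (10), this gives, for $n\ge1$,
$$\sigma_t(H_u)\ge\Phi(n):=\varphi(n)+\varepsilon\big(4d+\psi(n)\big),\quad\text{with equality if } r=0. \tag{11}$$
The function $\Phi$ is non-decreasing and equals $\beta$ on $[M+1,\infty)$. For $n\le1$ we have $\mu_0(H_u)=\nu_0(H_u)=0$, so $\sigma_t(H_u)$ does not depend on $t$.

**Step 3: halfspaces that contain the origin.** Such a closed halfspace contains at least one of any two opposite rays. It also contains at least one of the rays $\mathbf 1,-e_1,\dots,-e_d$. Its $\sigma_t$-mass is therefore at least $\alpha$.

All our profiles are constant on $[M+1,\infty)$, and all our direction vectors $v$ satisfy $|\langle\mathbf 1,v\rangle|\ge1$. Hence, apart from its atom at the origin, $\sigma_t$ is concentrated on $\{y:|\langle\mathbf 1,y\rangle|\ge1/(M+1)\}$. Counting rays gives
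$$\sigma_t(\{y:\langle\mathbf 1,y\rangle\ge-s\})=\alpha\quad\text{for } 0\le s<1/(M+1). \tag{12}$$

**Step 4: the depth.** Let $z=-e_1/(M+2)$ and $S=[0,z]$, and let $\lambda$ be any measure on $S$. We show that $D(x;\sigma_t+\lambda)$ does not depend on $t$.

Suppose first that $x\notin S$. Choose $i\ge2$ with $x_i\ne0$ if possible, and $i=1$ otherwise. For $u=\operatorname{sgn}(x_i)\max\{1,1/|x_i|\}e_i$, the halfspace $H_u$ contains $x$ and misses $S$. So the depth of $x$ is at most $\beta$.

The halfspaces $H_u$ with $n\le M+1$ miss $S$, and all other closed halfspaces have mass at least $\beta$. Thus
$$D(x;\sigma_t+\lambda)=\min\Big\{\beta,\ \inf\{\sigma_t(H_u): x\in H_u,\ \|u\|_1\le M+1\}\Big\}.$$
If $x\in H_u$ and $n\ge1$, then $n\|x\|_\infty\ge1$. So $x$ lies in some coordinate halfspace $H_{\pm ne_i}$, whose mass is $\Phi(n)\le\sigma_t(H_u)$ by (11). The infimum can therefore be restricted to coordinate halfspaces and halfspaces with $n\le1$. Their masses do not depend on $t$.

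Now suppose that $x\in S\setminus\{0\}$. A closed halfspace containing $x$ contains $[0,x]$ or $[x,z]$. Its $\sigma_t$-mass is at least $\alpha$ in the first case and at least $\beta$ in the second. By (12) and (11), the halfspaces $\{y:\langle\mathbf 1,y\rangle\ge x_1\}$ and $\{y:y_1\le x_1\}$ attain these bounds. Hence
$$D(x;\sigma_t+\lambda)=\min\{\alpha+\lambda([0,x]),\ \beta+\lambda([x,z])\}. \tag{13}$$
Finally, Step 3 gives $D(0;\sigma_t+\lambda)=\alpha+\lambda(\{0\})$.

**Step 5: the masses.** Let $T$ be the total mass of $\sigma_t+\lambda$, and put
$$\mu=(\sigma_t+\lambda)/T,\qquad \nu=(\sigma_0+\lambda)/T.$$
These probability measures have the same depth, and $\mu(\{0\})-\nu(\{0\})=t(d-1)/T$.

For (i), take $\lambda=c\delta_0$, so that $T=2\alpha+c$. Since $q<1$, we can choose $c\ge0$ with $c/T=q$. Then
$$\mu(\{0\})-q=t\,\frac{d-1}{2\alpha}\,(1-q).$$
As $\alpha\to d$ for $\varepsilon\to0$, suitable $\varepsilon$ and $t$ give $\mu(\{0\})=p$.

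For (ii), let $\lambda$ be $c\delta_0$ plus the uniform measure of mass $\alpha-1+c$ on $S$. Since $\beta>1$, formula (13) shows that points of $S\setminus\{0\}$ near the origin are strictly deeper than the origin. Now $T=3\alpha-1+2c$. Since (5) forces $q<1/2$, we can choose $c\ge0$ with $c/T=q$. Then
$$\mu(\{0\})-q=t\,\frac{d-1}{3\alpha-1}\,(1-2q),$$
and again suitable $\varepsilon$ and $t$ give $\mu(\{0\})=p$.

For (iii), take the measure $\nu$ from (ii) with $c=0$. It is atomless, and $D(0)=\alpha/T$. Every open segment containing the origin has an endpoint outside $S$, so $E(0)\le\beta/T$. It remains to note that $\alpha/\beta\to d$ as $\varepsilon\to0$.

**Step 6: compact support.** We use the standard projective invariance of the depth. Our measures are unbounded only along the positive coordinate axes. They are therefore concentrated on $O=[-B,\infty)^d$ for some $B>0$. Put
$$\ell(y)=1+\frac{\langle\mathbf 1,y\rangle}{2dB},\qquad P(y)=\frac y{\ell(y)}.$$
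The map $P$ is a bijection of $\{\ell>0\}$ onto $\{\ell<2\}$ that fixes the origin and maps segments to segments. On $O$ we have $\ell\ge1/2$ and $\|y\|_1\le2dB\,\ell(y)$. So $P(O)$ is bounded.

The map $g\mapsto\ell\cdot(g\circ P)$ is a linear bijection of the space of affine functions. It therefore matches the closed halfspaces with $P(y)$ on their boundary to those with $y$ on their boundary. For any measure $\sigma$ concentrated on $O$, it follows that
$$D(P(y);\sigma\circ P^{-1})=D(y;\sigma)\quad\text{whenever }\ell(y)>0.$$
The depth of $\sigma$ vanishes on $\{\ell\le0\}$, and that of $\sigma\circ P^{-1}$ vanishes on $\{\ell\ge2\}$. The images of $\mu$ and $\nu$ under $P$ are thus compactly supported and keep all the properties established in Step 5. ∎

## Appendix C. Proof of Theorem 5

### Part (i)

For a line $\ell$, let $\omega(\ell)$ be the smaller of the $\nu$-masses of the two open halfplanes that it bounds.

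Let $x$ have a positive jump. A truncated flag given by Lemma 2 cannot have edge $\{x\}$, since Lemma 1 and $\nu(\{x\})=0$ would then give $D(x)\le E(x)$. It is therefore an open halfplane. Apply Lemma 2 again, with $y$ on its boundary line. We obtain two distinct lines $\ell$ through $x$ with $\omega(\ell)\le E(x)$, and we assign $x$ to both. By (2), each of them satisfies
$$\big(E(x),D(x)\big]\subseteq\big(\omega(\ell),\ \omega(\ell)+\nu(\ell)/2\big].$$

A convex set has at most two extreme points on a line. So each level $\beta$ belongs to at most two of the intervals $(E(x),D(x)]$ with $x\in\ell$. The jumps of the points assigned to $\ell$ therefore sum to at most $\nu(\ell)$.

Distinct lines meet in $\nu$-null sets, because $\nu$ is atomless. Summing over the lines gives
$$2\sum_x\big(D(x)-E(x)\big)\le\sum_\ell\nu(\ell)\le1.$$
The statement about atoms follows from (3). ∎

### Part (ii)

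We use the notation of Example 3, and all halfspaces are taken in $V$. A vector $u\in\mathbb R^{d+1}$ acts on $V$ only modulo multiples of $\mathbf 1$. We give it the quotient norm $\|u\|=\min_{s\in\mathbb R}\|u-s\mathbf 1\|_1$, so that $|\langle u,y\rangle|\le\|u\|\,\|y\|_\infty$ for $y\in V$. A vector denoted by $e$ is always one of the vectors $\pm e_i$.

Put
$$w=\frac{k+1}{N(N-k)},\qquad b=Nw=kw+\frac{k+1}N,$$
and define two symmetric measures,
$$\tau=w\sum_{j\in I,\ a\in Y}\big(\rho(e_j-e_a,\varphi)+\rho(e_a-e_j,\varphi)\big),\qquad \kappa=\sum_{i\ne j}\rho\big(e_i-e_j,\chi(2d^2s)\big).$$
The last sum runs over all ordered pairs of distinct indices in $I\cup Y$. Let
$$\mu=\mu_0+\tau+\varepsilon\kappa,\qquad \nu=\nu_0+\tau+\varepsilon\kappa,\qquad \beta=b+\varepsilon d.$$
The measure $\nu$ is atomless, and the atoms of $\mu$ are $z_1,\dots,z_k$, each of mass $1$. Both measures have total mass
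$$k+1+2kb+\varepsilon d(d+1)=\frac{(k+1)(d+1)}{d+1-2k}+\varepsilon d(d+1).$$
Fix $\varepsilon>0$ so that this equals $1/m$. It remains to choose $L$ and $\eta$ so that the two depths agree. Normalizing then completes the proof.

Let $\sigma$ stand for either $\mu$ or $\nu$, and put $\sigma'=\sigma-\varepsilon\kappa$. The measure $\sigma'$ is a finite weighted sum of laws of vectors $\eta c+Rv$. We call these laws *pieces*, and $v$ their *direction*. Here $c,v\in V$, $\|c\|_\infty\le k$, and $v$ has entries in $\{0,\pm1\}$, with $v=0$ for the atoms. The vectors $c,v$ and the weights do not depend on $L$ or $\eta$.

**Step 1: the directions.** Let $W(u)$ be the total weight of the pieces with $\langle u,v\rangle>0$. We show that
$$W(e)=b,\qquad W(u)\ge b\quad\text{for every non-constant } u. \tag{14}$$
The measure $\tau$ contributes $w$ for each pair $(j,a)\in I\times Y$ with $u_j\ne u_a$. The directions of $\mu_0$ and $\nu_0$ vanish on $I$. For $u=\pm e_a$ with $a\in Y$, each of these two measures contributes $(k+1)/N$. The two expressions for $b$ now give $W(e)=b$.

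If $u$ is non-constant on $I$, or is constant on $Y$, then $\tau$ alone contributes at least $Nw=b$. Otherwise $\tau$ contributes at least $kw$. So it suffices to show that $\mu_0$ and $\nu_0$ each contribute at least $(k+1)/N$ when $u$ is non-constant on $Y$.

For $\nu_0$, this holds because at least $N-1$ of the $N(N-1)$ ordered pairs $(a,a')$ in $Y$ satisfy $u_a>u_{a'}$.

For $\mu_0$, the direction $v$ of $\zeta$ is uniform among the vectors supported in $Y$ with $k+1$ entries $1$, $k+1$ entries $-1$, and zeros elsewhere. Each coordinate in $Y$ is non-zero with probability $\gamma=2(k+1)/N\le1/6$. By symmetry, it suffices to prove $\mathbb P(\langle u,v\rangle\ne0)\ge\gamma$.

If $u$ is constant on $Y$ except at one index, this holds with equality. Otherwise there are two disjoint pairs of indices in $Y$ such that $u$ takes two different values on each pair. Consider the event that exactly one of these four coordinates of $v$ is non-zero. It has probability at least $4\gamma(1-3\gamma)\ge2\gamma$. Exchanging the non-zero coordinate with its partner is a measure-preserving involution of this event, and it changes $\langle u,v\rangle$. So $\langle u,v\rangle\ne0$ on at least half of the event. This proves (14).

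**Step 2: the parameters.** There are finitely many pieces, and the unit sphere of $\|\cdot\|$ modulo $\mathbf 1$ is compact. By (14), there is thus $\theta\in(0,1)$ such that, for both measures and all non-constant $u$, the pieces with $\langle u,v\rangle\ge\theta\|u\|$ have total weight at least $b$. Put
$$L=\frac b\varepsilon\max\{8,\log(4/\theta)\},\qquad M=\frac{2\exp(L)}\theta,\qquad \eta=\frac1{8kM}.$$
Then $\sigma'$ is concentrated on $Q=\{y\in V:\|y\|_\infty<2\}$, and $|\langle u,\eta c\rangle|\le1/4$ whenever $\|u\|\le2M$.

For such $u$, the vector $\eta c+Rv$ lies in $H_u$ if $R\langle u,v\rangle\ge2$, and only if $R\langle u,v\rangle\ge1/2$. For $0<\|u\|\le2M$ and $0<s\le2M$, it follows that
$$\sigma'(H_u)\ge b\,\varphi(\theta\|u\|/2),\qquad \sigma'(H_{se})\le b\,\varphi(2s). \tag{15}$$
Moreover, only pieces with $\langle e,v\rangle=1$ charge $H_{se}$.

We also have
$$\mu(H_{se})=\nu(H_{se})\quad\text{for } 0<s\le2M. \tag{16}$$
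For an index in $I$, neither $\mu_0$ nor $\nu_0$ charges this halfspace. For an index $a\in Y$, the $a$-th coordinate of $\zeta$ is the sum of the $a$-th coordinates of the $k+1$ random vectors that define $\nu_0$. At most one of these is non-zero, which gives (16).

**Step 3: the correction.** By (7),
$$\kappa(H_u)=\sum_{i<j}\chi(2d^2|u_i-u_j|).$$
In particular, $\kappa(H_{se})\le d$ for all $s>0$. We claim that every $u$ with $\|u\|\ge1/2$ satisfies one of the following.

- **(a)** $\kappa(H_u)\ge d+1$.
- **(b)** Modulo $\mathbf 1$ we have $u=se+u'$, where $0<s\le\|u\|$, $r=\|u'\|\le1/8$, and $\kappa(H_u)\ge d+r$.

Sort the coordinates of $u$. Their range is at least $\|u\|/d$, so some gap between consecutive values is at least $1/(2d^2)$. If at least two coordinates lie on each side of this gap, then $\kappa(H_u)\ge2(d-1)\ge d+1$.

Otherwise the gap isolates one coordinate $u_i$. Let $\omega$ be the range of the others, so that $\kappa(H_u)\ge d+\chi(2d^2\omega)$. If (a) fails, then $2d^2\omega<1$. Fix $j\ne i$, and take $se=(u_i-u_j)e_i$ and $u'=u-u_j\mathbf 1-se$. Then $s\le\|u\|$, $r\le d\omega\le1/8$, and $\kappa(H_u)\ge d+2d^2\omega\ge d+r$. This is (b).

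**Step 4: depths below $\beta$.** We prove that
$$\min\{D(x;\mu),\beta\}=\min\{D(x;\nu),\beta\}\quad\text{for all } x\in V. \tag{17}$$
Let $H\ni x$ be a closed halfspace with $\sigma(H)<\beta$. It suffices to find a closed halfspace $H'\ni x$ with $\mu(H')=\nu(H')\le\sigma(H)$.

By (15) and Step 3, $\sigma(H_u)\ge\beta$ when $\|u\|=M$. Every closed halfspace containing the origin contains such an $H_u$, and so does every $H_{\tilde u}$ with $\|\tilde u\|\ge M$. Hence $H=H_u$ with $\|u\|<M$. There are four cases. In the last three, $\mu(H')=\nu(H')$ follows from (16).

*Case I: $\|u\|\le1/2$.* Then $H$ misses $Q$, and we take $H'=H$.

*Case II: $\|u\|>1/2$ and $x\notin Q$.* Some $H'=H_{e/2}$ contains $x$. It misses $Q$, so $\sigma(H')\le\varepsilon d\le\sigma(H)$.

*Case III: $\|u\|>1/2$, $x\in Q$, and (a) holds.* Since $\|u\|\,\|x\|_\infty\ge1$, some $H'=H_{\|u\|e}$ contains $x$. By (15), (8) and the choice of $L$,
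$$\sigma(H')\le b\,\varphi(2\|u\|)+\varepsilon d\le b\,\varphi(\theta\|u\|/2)+\varepsilon(d+1)\le\sigma(H).$$

*Case IV: $\|u\|>1/2$, $x\in Q$, and (b) holds.* Take
$$H'=\{y:s\langle e,y\rangle\ge1-2r\}=H_{s'e},\qquad s'=\frac s{1-2r}\le2M.$$
On $Q$ we have $|\langle u',y\rangle|\le2r$. So $x\in H'$, and every $y\in(H'\setminus H)\cap Q$ satisfies $|s\langle e,y\rangle-1|\le2r$.

Only pieces with $\langle e,v\rangle=1$ charge $H'$, and their total weight is $b$. For such a piece, the last inequality confines $sR$ to an interval of length $4r$ inside $[1/2,\infty)$. This has probability at most $8r/L$. Hence
$$\sigma'(H')\le\sigma'(H)+8br/L\le\sigma'(H)+\varepsilon r.$$
Since $\kappa(H')\le d\le\kappa(H)-r$, we obtain $\sigma(H')\le\sigma(H)$. This proves (17).

**Step 5: the remaining depths.** Let
$$\Delta=\operatorname{conv}\{z_1,\dots,z_k\}=\{y\in V: y_1\ge-\eta,\ \ y_j\ge0\ (2\le j\le k),\ \ y_a=0\ (a\in Y)\}.$$

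A point outside $\Delta$ lies in one of the open halfspaces $\{y_1<-\eta\}$, $\{y_j<0\}$ with $2\le j\le k$, or $\{\pm y_a>0\}$ with $a\in Y$. Let $e$ be its inner normal. Only pieces with $\langle e,v\rangle=1$ charge this halfspace. For $\tau$ this is clear. For $\mu_0$ and $\nu_0$, it holds because $y_1\ge-\eta$ and $y_j\ge0$ on their supports, while $y_a$ has the sign of $v_a$ on each piece.

The halfspace therefore has mass at most $b+\varepsilon d=\beta$ under both measures. By (17), the two depths agree outside $\Delta$.

Every closed halfspace $H$ meeting $\Delta$ contains some $z_j$. So $\mu_0(H)\ge1$, and $\nu_0(H)\ge1$ as noted in Example 3. If $0\in H$, then $H$ also carries at least half of the symmetric measure $\tau+\varepsilon\kappa$, and this half is at least $\beta$.

If $0\notin H$, then $H=H_u$ with $u_j-u_1\ge1/\eta\ge2\exp(L)$. For each $a\in Y$, one of $u_j-u_a$ and $u_a-u_1$ is then at least $\exp(L)$. So $\tau(H)\ge Nw=b$, and $\kappa(H)\ge d$ by Step 3. In both cases, $\sigma(H)\ge1+\beta$.

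If $x\in\Delta\setminus\{0\}$, then $0<x_j\le\eta$ for some $2\le j\le k$. The halfspace $\{y:y_j\ge x_j\}$ has mass $1$ under both $\mu_0$ and $\nu_0$, and mass at most $\beta$ under $\tau+\varepsilon\kappa$. Both depths at $x$ therefore equal $1+\beta$.

It remains to treat the origin. Take a flag halfspace $F$ at $0$ whose list begins with the functionals $y\mapsto\sum_{a\in Y}y_a$ and $y\mapsto y_1$. The first functional equals $\eta$ at $\xi_0$, equals $-\eta$ at $2z_j-\xi_j$, equals $(1-k)\eta<0$ at $\zeta$, and vanishes at every $z_j$. The second is negative at $z_2,\dots,z_k$. Hence $\mu_0(F)=\nu_0(F)=1$.

The set $F$ carries exactly half of the symmetric atomless measure $\tau+\varepsilon\kappa$. By Lemma 1 and the lower bound above, both depths at the origin equal $1+\frac12(\tau+\varepsilon\kappa)(V)$. Thus $\mu$ and $\nu$ have the same depth everywhere. ∎
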